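# A SHORT PAC ANALYSIS FOR LEARNING REGULAR DECISION PROCESSES WITH PRIORS AND CASCADES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The algorithm ADACT–L learns a Regular Decision Process (RDP) from offline episodes, as the cascade of a known prior and an unknown automaton that may have cycles. We give a short proof that it returns a minimal automaton with high probability. The proof fixes the relevant sets of histories in advance, by a breadth-first search of the true automaton, and shows that the algorithm retraces this search. It uses only the inequalities of Hoeffding and Markov, and it never estimates an occupancy. The confidence level is unchanged, and a product of two logarithms in the sample complexity becomes a sum.

## 1 INTRODUCTION

In an RDP, the past affects future observations and rewards through the state of a hidden finite automaton (Brafman and De Giacomo, 2019). Recovering this automaton reduces offline Reinforcement Learning (RL) to the Markovian case. The paper *Learning Compact Regular Decision Processes using Priors and Cascades*, called the *source paper* below, introduces ADACT–L for this task. Its Theorem 1 states that a minimal automaton is returned with probability at least $1-2AOUU_{\mathsf p}\delta$, given

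$$\widetilde{\mathcal O}\left(\frac{C^*_{\mathbf R}\log(1/\delta)\log|\mathcal X|}{d^*_m\,\mu_{\mathcal X}^2}\right)\tag{1}$$

episodes. The parameters are defined in Section 2.

We simplify the proof in two ways. The first is to remove the estimation of occupancies. The original proof builds a confidence interval for every occupancy from the empirical Bernstein inequality. It carries a second global event for these intervals, and inverts them through a quadratic inequality to bound the sizes of the multisets. For a fixed set of histories the size is binomial, and one application of Markov's inequality replaces all of this.

The second is to analyse a search that does not depend on the data. The textbook invariant of breadth-first search identifies all the relevant sets of histories, and minimality follows because the search copies the target. The same step handles two points that the original proof leaves implicit: the multisets depend on earlier tests on the same data, and some tests involve partly pooled multisets.

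The complete proof is in Appendix A. We use the test threshold of the source paper's proof (its Lemmas 6 and 7). Its pseudocode omits a factor $\sqrt2$ from this threshold, and Appendix B shows that the stated confidence level is false without that factor.

### 1.1 RELATED WORK

**Offline RL in RDPs** The closest argument is Appendix B of the source paper, the only earlier proof of this theorem that we know. It adapts the analysis of acyclic RDPs by Deb et al. (2025), who introduced the language metric and built on Cipollone et al. (2023). The algorithm, the priors and the theorem belong to the source paper. We also keep its use of Hoeffding's inequality and the triangle inequality for a single test. Murjani and Patel (2026) study the separate question of checking whether distinguishability holds.

**State merging** Our tools are standard. Hoeffding tests for merging states go back to Carrasco and Oncina (1994). Chernoff bounds on multiset sizes, and the invariant that the hypothesis copies part of the target, are familiar from Clark and Thollard (2004) and Palmer and Goldberg (2007). Balle et al. (2013) view state merging as an algorithm that queries an oracle. Comparing a run with its error-free counterpart is folklore. Our contribution is the shorter proof assembled from these tools.

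## 2 PRELIMINARIES

**Notation** Logarithms are natural, $\|\cdot\|$ is the maximum norm, and $\varepsilon$ is the empty string. The finite sets of actions, observations and rewards are $\mathcal A,\mathcal O,\mathcal R$, with $A=|\mathcal A|\ge2$ and $O=|\mathcal O|\ge2$.

### 2.1 LANGUAGE METRICS

Let $\mathcal X$ be a finite non-empty set of languages, each consisting of non-empty strings of triplets $ao/r$. For a distribution $p$ on strings, put $f(p)=(p(X))_{X\in\mathcal X}$. The *language metric* is $L_{\mathcal X}(p,p')=\|f(p)-f(p')\|$. For a non-empty multiset $\mathcal Z$ of strings, $f(\mathcal Z)$ refers to its empirical distribution.

### 2.2 EPISODIC REGULAR DECISION PROCESSES AND CASCADES

An RDP $\mathbf R$ with horizon $H$ generates *episodes* $a_0o_0/r_0\cdots a_Ho_H/r_H$. Its hidden state starts at $u_0$ and evolves by $u_{t+1}=\tau(u_t,a_to_t)$. The action $a_0$ is a dummy and $o_0$ has a fixed initial law. Afterwards, an output function gives the law of $o_t/r_t$ from $u_t$ and $a_t$. A *regular policy* draws $a_t$ from a law determined by $u_t$.

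Let $G$ be the directed graph of the states and transitions that can occur in an episode under some policy. An *edge* $(u,ao)$ of $G$ leads from $u$ to $\tau(u,ao)$. A *history* is a path from $u_0$ of length between $0$ and $H+1$, written as a word over $\mathcal{AO}$.

**Cascades** In the cascade $\mathbf A_{\mathsf p}\ltimes\mathbf A_{\mathsf r}$, states are pairs, and

$$\tau\big((u_{\mathsf p},u_{\mathsf r}),ao\big)=\big(\tau_{\mathsf p}(u_{\mathsf p},ao),\ \tau_{\mathsf r}(u_{\mathsf r},u_{\mathsf p}ao)\big).$$

The *prior* $\mathbf A_{\mathsf p}$ is known and has $U_{\mathsf p}$ states. The *remainder* $\mathbf A_{\mathsf r}$ is unknown and has $U$ states. It is *minimal* if no remainder with fewer states represents $\mathbf R$ in cascade with $\mathbf A_{\mathsf p}$.

### 2.3 OFFLINE RL IN EPISODIC RDPS

The dataset $\mathcal D$ consists of $N$ independent episodes drawn under a regular behaviour policy $\pi^{\mathsf b}$. Let $p_h$ be the law of the suffix that follows history $h$ under $\pi^{\mathsf b}$.

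The set $\mathcal X$ *distinguishes* the cascade, with distinguishability $\mu_{\mathcal X}\in(0,1]$, if $L_{\mathcal X}(p_h,p_{h'})$ is zero when $h,h'$ lead to the same state and is at least $\mu_{\mathcal X}$ otherwise. We may then write $f(u)=f(p_h)$ for any $h$ leading to $u$, and

$$\|f(u)-f(u')\|\ge\mu_{\mathcal X}\qquad\text{whenever }u\ne u'.$$

Let $t(u)$ be the first timestep at which $u$ can occur. The *occupancy* $d^{\mathsf b}(u,ao)$ is the probability under $\pi^{\mathsf b}$ of taking the edge $(u,ao)$ at timestep $t(u)$. Define $d^*$ in the same way for an optimal policy $\pi^*$. With $(u,ao)$ ranging over the edges of $G$, set

$$d^{\mathsf b}_m=\min d^{\mathsf b}(u,ao),\qquad d^*_m=\min d^*(u,ao),\qquad C^*_{\mathbf R}=\max\frac{d^*(u,ao)}{d^{\mathsf b}(u,ao)}.$$

Leaving out impossible transitions can only increase $d^*_m$, so it does not weaken the theorem.

Whenever (1) is finite, $d^{\mathsf b}_m\ge d^*_m/C^*_{\mathbf R}>0$. We assume only that $d^{\mathsf b}_m>0$. Every edge leaving $u$ can then be taken at timestep $t(u)$, so $t(u)$ is the distance from $u_0$ to $u$ in $G$.

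## 3 TECHNIQUES AND CONCEPTS

### 3.1 ACCURATE MULTISETS

Fix $\delta\in(0,1)$. Put $\ell=\log(2|\mathcal X|/\delta)$ and $\rho(\mathcal Z)=\sqrt{\ell/(2|\mathcal Z|)}$.

**Definition 1.** A multiset $\mathcal Z$ is *accurate* for a state $u$ if it is non-empty and

$$\|f(\mathcal Z)-f(u)\|<\rho(\mathcal Z)\le\mu_{\mathcal X}/4 .$$

For a set $S$ of words over $\mathcal{AO}$ of equal length, let $\mathcal D_S$ be the following multiset. Take the episodes of $\mathcal D$ that begin with a member of $S$, ignoring rewards, and delete that prefix from each.

### 3.2 THE REFERENCE SEARCH

Fix an order on $\mathcal{AO}$. The *reference search* is the breadth-first search of $G$ from $u_0$ that records, for each discovered state $u$, the set $S(u)$ of shortest paths to $u$ found so far.

Initially $S(u_0)=\{\varepsilon\}$. On scanning an edge $(u,ao)$ that leads to $u'$, the search forms the *extension* $S(u)ao=\{hao:h\in S(u)\}$.

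- If $u'$ is new, it is enqueued with $S(u')=S(u)ao$.
- If $u'$ is already discovered and $t(u')=t(u)+1$, then $S(u')$ is replaced by the *union* $S(u')\cup S(u)ao$. This union is disjoint, because the older paths end with other edges.

Let $\mathcal S$ consist of $\{\varepsilon\}$ and all the extensions and unions formed. The family $\mathcal S$ does not depend on $\mathcal D$.

## 4 ALGORITHM AND PAC ANALYSIS

We restate the algorithm of the source paper, numbering the learned remainder states $0,1,2,\dots$ and calling its composite states *nodes*. The test is undefined on empty multisets, so these are skipped.

---

**Function** ADACT–L$(\mathcal D,\mathbf A_{\mathsf p},\delta)$

1. Create the node $v_0=(u^0_{\mathsf p},0)$ with $t(v_0)=0$ and $\mathcal Z(v_0)=\mathcal D$, and enqueue it.
2. While the queue is non-empty, dequeue $v=(u_{\mathsf p},k)$. For each $ao$ in order:
   - (a) Set $u'_{\mathsf p}=\tau_{\mathsf p}(u_{\mathsf p},ao)$ and form the multiset $\mathcal Z=\{e: ao/r\,e\in\mathcal Z(v)\}$. If it is empty, go to the next $ao$.
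   - (b) Among the existing nodes with prior component $u'_{\mathsf p}$, let $w$ be the last for which TESTDISTINCT$(\mathcal Z(w),\mathcal Z)$ is false.
   - (c) If there is none, create and enqueue $w=(u'_{\mathsf p},j)$, where $j$ is the least index unused for $u'_{\mathsf p}$, and set $t(w)=t(v)+1$ and $\mathcal Z(w)=\mathcal Z$. Otherwise, if $t(w)=t(v)+1$, add $\mathcal Z$ to $\mathcal Z(w)$.
   - (d) Set $\widehat\tau_{\mathsf r}(k,u_{\mathsf p}ao)$ to the index of $w$.
3. Return $\widehat\tau_{\mathsf r}$.

**Function** TESTDISTINCT$(\mathcal Z_1,\mathcal Z_2)$

Return whether $\|f(\mathcal Z_1)-f(\mathcal Z_2)\|\ge\sqrt{2\ell/\min(|\mathcal Z_1|,|\mathcal Z_2|)}$.

---

Appendix A proves the following.

**Theorem 1.** *Let $\mathbf A_{\mathsf r}$ be minimal, and let $\mathcal X$ distinguish $\mathbf A_{\mathsf p}\ltimes\mathbf A_{\mathsf r}$ under $\pi^{\mathsf b}$ with distinguishability $\mu_{\mathcal X}$. If*

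$$|\mathcal D|\ge\frac{16\log(2|\mathcal X|/\delta)}{d^{\mathsf b}_m\,\mu_{\mathcal X}^2},\tag{2}$$

*then with probability at least $1-2AOUU_{\mathsf p}\delta$, ADACT–L returns a minimal remainder whose cascade with $\mathbf A_{\mathsf p}$ has transition graph isomorphic to $G$. In particular, it suffices that*

$$|\mathcal D|\ge\frac{16\,C^*_{\mathbf R}\log(2|\mathcal X|/\delta)}{d^*_m\,\mu_{\mathcal X}^2}.$$

This gives (1), since $\log(2|\mathcal X|/\delta)\le5\log(1/\delta)\log|\mathcal X|$ for $\delta\le1/2$ and $|\mathcal X|\ge2$. The guarantee is vacuous for larger $\delta$. For $|\mathcal X|=1$, the factor $\log|\mathcal X|$ in (1) must be read as a constant.

*Remark 1.* As in the source paper, the minimum $d^*_m$ is not restricted to the support of $d^*$. Such a restriction is impossible: a deterministic $\pi^{\mathsf b}=\pi^*$ has $C^*_{\mathbf R}=1$, yet its data contain no transition under any other action.

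## 5 CONCLUSIONS

ADACT–L retraces a breadth-first search of the target as soon as fewer than $2AOUU_{\mathsf p}$ multisets, specified in advance, are accurate. This proves its guarantee with an explicit constant and no hidden logarithms. The optimal policy enters only through the inequality $d^{\mathsf b}_m\ge d^*_m/C^*_{\mathbf R}$.

## REFERENCES

Anonymous. Learning compact regular decision processes using priors and cascades. Manuscript (the source paper).

B. Balle, J. Castro and R. Gavaldà. Learning probabilistic automata: A study in state distinguishability. *Theoretical Computer Science*, 2013.

R. I. Brafman and G. De Giacomo. Regular decision processes: A model for non-Markovian domains. *IJCAI*, 2019.

R. C. Carrasco and J. Oncina. Learning stochastic regular grammars by means of a state merging method. *ICGI*, 1994.

R. Cipollone, A. Jonsson, A. Ronca and M. S. Talebi. Provably efficient offline reinforcement learning in regular decision processes. *NeurIPS*, 2023.

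A. Clark and F. Thollard. PAC-learnability of probabilistic deterministic finite state automata. *JMLR*, 5:473–497, 2004.

A. Deb, R. Cipollone, A. Jonsson, A. Ronca and M. S. Talebi. Offline RL in regular decision processes: Sample efficiency via language metrics. *ICLR*, 2025.

W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA*, 58:13–30, 1963.

K. Murjani and N. Patel. Exact distinguishability in non-Markovian decision processes. arXiv:2610.01527, 2026.

N. Palmer and P. W. Goldberg. PAC-learnability of probabilistic deterministic finite state automata in terms of variation distance. *Theoretical Computer Science*, 2007.

## A TECHNICAL LEMMAS

We assume the hypotheses of Theorem 1 and write $\mu=\mu_{\mathcal X}$. We use the inequality of Hoeffding (1963): the average of $n$ independent $[0,1]$-valued variables differs from its mean by at least $s>0$ with probability at most $2e^{-2ns^2}$.

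**Lemma 2.** *If $\mathcal Z,\mathcal Z'$ are accurate for $u,u'$ respectively, then TESTDISTINCT$(\mathcal Z,\mathcal Z')$ is true exactly when $u\ne u'$.*

*Proof.* The threshold is $\eta=2\max(\rho(\mathcal Z),\rho(\mathcal Z'))\le\mu/2$. By the triangle inequality, the test statistic differs from $\|f(u)-f(u')\|$ by less than $\eta$. It is therefore below $\eta$ if $u=u'$, and above $\mu-\eta\ge\eta$ otherwise. $\square$

**Lemma 3.** *Fix a set $S$ of histories of equal length that all lead to $u$. Suppose that an episode begins with a member of $S$ with probability $q\ge d^{\mathsf b}_m$. Then $\mathcal D_S$ is accurate for $u$ with probability at least $1-\delta-\delta^2$.*

*Proof.* Let $n=|\mathcal D_S|$ and $m=8\ell/\mu^2$, so that $\rho(\mathcal D_S)\le\mu/4$ means $n\ge m$. The variable $n$ is binomial with parameters $N$ and $q$, and $Nq\ge2m$ by (2). Markov's inequality gives

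$$\mathbb P(n<m)\le2^m\,\mathbb E[2^{-n}]=2^m(1-q/2)^N\le(2/e)^m\le e^{-m/4}\le e^{-2\ell}\le\delta^2 .$$

Now condition on which episodes begin with a member of $S$, with $n\ge m$. Their suffixes are independent, and each has as its law a mixture of the $p_h$ with $h\in S$. Each therefore lies in $X\in\mathcal X$ with probability $f(u)_X$. By Hoeffding's inequality in each coordinate, $\|f(\mathcal D_S)-f(u)\|\ge\rho(\mathcal D_S)$ has conditional probability at most $2|\mathcal X|e^{-\ell}=\delta$. $\square$

### A.1 PROOF OF THEOREM 1

Put $K=2AOUU_{\mathsf p}$. We may assume $K\delta<1$.

**All multisets of the reference search are accurate.** Every set in $\mathcal S$ consists of histories with a common length and endpoint. When $u$ is dequeued, all states of smaller depth have been scanned, so by induction on depth $S(u)$ contains every shortest path to $u$. Hence an extension $S(u)ao$ has probability $d^{\mathsf b}(u,ao)\ge d^{\mathsf b}_m$. Each union contains an extension, and $\{\varepsilon\}$ has probability one. Thus Lemma 3 applies to every set in $\mathcal S$.

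Each of the at most $UU_{\mathsf p}$ states produces at most $AO$ extensions and $AO$ unions. The last state dequeued has maximal depth and produces no union. So $|\mathcal S|\le1+K-AO\le K-1$. Consequently every $\mathcal D_S$ with $S\in\mathcal S$ is accurate for its endpoint, except with probability at most

$$(K-1)(\delta+\delta^2)\le K\delta .$$

Assume from now on that they all are.

**The algorithm retraces the search.** We check the following invariant: nodes correspond one-to-one to discovered states, with the same prior component, depth and queue position, and the node of $u$ holds $\mathcal D_{S(u)}$. It holds initially.

At the node of $u$, step (a) forms $\mathcal D_{S(u)ao}$. If $(u,ao)$ is not an edge, this multiset is empty and is skipped. Otherwise it is accurate for $u'=\tau(u,ao)$. By Lemma 2, step (b) selects the node of $u'$ if it exists, and no node otherwise. Step (c) then performs the same creation or disjoint union as the search, which preserves the invariant. Step (d) records the edge from $u$ to $u'$.

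**The output is minimal.** At termination the learned cascade is a copy of $G$. It therefore represents $\mathbf R$ once each node is given the output of its state. Transitions left undefined never occur and may be filled in arbitrarily. For each $u_{\mathsf p}$, the algorithm uses consecutive indices from $0$, one for each state $(u_{\mathsf p},u_{\mathsf r})$ of $G$. The learned remainder thus has at most $U$ states, and it is minimal because $\mathbf A_{\mathsf r}$ is. $\square$

## B AN EXAMPLE ON THE TEST THRESHOLD

This appendix is not needed for Theorem 1. The pseudocode of the source paper prints the threshold $\sqrt{\ell/\min(|\mathcal Z_1|,|\mathcal Z_2|)}$, whereas its proof has $2\ell$ in place of $\ell$. The printed test with parameter $\delta^2/(2|\mathcal X|)$ equals the test of Section 4 with parameter $\delta$, so Theorem 1 covers it after this substitution. Without a correction, the stated confidence level fails.

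**Example 1.** Let $H=3$ and $A=O=2$. Rewards are independent fair bits. Observations are independent of everything else and equal $o$ with probability $5/6$. The policy $\pi^{\mathsf b}$ plays $a$ with probability $4/5$. Every policy is optimal, so we take $\pi^*=\pi^{\mathsf b}$, which gives $C^*_{\mathbf R}=1$ and $d^*_m>0$.

The prior has an initial state and two further states, *odd* and *even*, recording the parity of the length of a non-empty history. The minimal remainder has one state, so $2AOUU_{\mathsf p}=24$.

Let $X$ contain all strings of length 4, the strings of length 3 with last reward 1, and the strings of length 1 with reward 0. Then $p_h(X)$ equals $1$, $1/2$ and $0$ at the initial, odd and even states respectively. Hence $\mathcal X=\{X,\emptyset\}$ distinguishes the cascade with $\mu_{\mathcal X}=1/2$.

For the output to have one state, every test must return false. In that case the algorithm compares all $N$ suffixes of length 3 with the suffixes of length 1 from the set $I$ of episodes having $a_2o_2=ao$. Write $n=|I|$ and $\xi_i=r^i_3-1/2$. The statistic of this test is $|T|$, where

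$$T=\frac1N\sum_{i=1}^N\xi_i+\frac1n\sum_{i\in I}\xi_i,\qquad \operatorname{Var}(T\mid I)=\frac14\Big(\frac3N+\frac1n\Big).$$

As $N\to\infty$ we have $n/N\to2/3$, and $\sqrt n\,T$ converges in law to a centred Gaussian $W$ of variance $3/4$. The printed test returns true when $\sqrt n\,|T|\ge\sqrt\ell$. The lower limit of the failure probability is therefore at least $\mathbb P(|W|\ge\sqrt\ell)$, which is $\delta^{2/3+o(1)}$ as $\delta\to0$. For small fixed $\delta$, the failure probability thus exceeds $24\delta$ for all sufficiently large $N$. ∎
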